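# SEQUENTIAL DUALS ARE THE BEST NATURAL DUALS OF THEIR BOREL CLASS FOR CONVEX VECTOR OPTIMIZATION IN SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider feasible convex vector optimization problems with continuous data in separable Banach spaces, the objective being ordered by a cone with nonempty interior. A dual is called natural if its bounds survive affine substitutions and strengthening of the data. Iterated limits of multipliers give a natural sequential dual of each countable order $\gamma$. The right-hand sides for which it certifies a given bound form a Borel set of multiplicative class $2\gamma+1$. We prove that, on every problem, it is at least as good as every natural dual of class $2\gamma+2$, and that this fails for class $2\gamma+3$. We deduce necessary and sufficient conditions, in terms of characterizing sets, for some natural dual of class $2\gamma+2$ to have a weak or a strong zero duality gap. Linear programming is treated as a special case.

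**Keywords:** *Borel hierarchy, characterizing set, sequential dual problem, vector optimization, zero duality gap.*

## 1. Introduction

The Lagrange dual value of a feasible convex program is the largest lower bound that depends lower semicontinuously on the right-hand side (Rockafellar, 1974). Dang Hai Long and Tran Hong Mo (2020) gave a vector form of this fact, in which the dual value is read from the closure of the characterizing set. From it they obtained criteria for the primal and dual values to meet (weak zero duality gap) and to coincide (strong zero duality gap).

When these criteria fail, one looks for a better dual. The same authors proposed a sequential dual for linear programs. Each term of its sequences is feasible for the Lagrange dual, so the two values are equal. Multipliers that are feasible only in the limit do better (Duffin, 1956), and in reflexive spaces sequences of them remove the need for a qualification condition (Thibault, 1997, Jeyakumar *et al.*, 2003). Spaces such as $\ell_1$, $c_0$, $L^1$ and $C[0,1]$ behave differently. The dual of every nonreflexive space contains convex sets whose weak\* closure is reached only after any prescribed countable successor number of limit operations (Ostrovskii, 2021, extending Silber, 2021). These results describe what limits of multipliers achieve. They leave open whether a dual built on another principle could achieve more at the same cost.

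We study this question for the problem

$$(\mathrm{VP})\qquad \operatorname{WInf}\{F(x):x\in C,\ G(x)\in -S\},$$

assumed to be feasible and convex, with $C$ closed, $F$ and $G$ continuous, and all spaces separable Banach spaces. A dual is any rule that produces lower bounds. We call it *natural* if its bounds pass from a problem to its refinements (Definition 1). Its cost is the Borel class of the set of right-hand sides for which it certifies a given bound.

Our aim is to find the best natural dual of each successor class. We define sequential duals $(\mathrm{SD}_\gamma)$ for all countable ordinals $\gamma$. The dual $(\mathrm{SD}_\gamma)$ is natural and has class $2\gamma+1$. The main result (Theorem 1) says that it dominates every natural dual of class $2\gamma+2$, whatever the form of that dual. For scalar problems, $(\mathrm{SD}_n)$ is thus the largest natural lower bound obtainable from continuous functions of the right-hand side by $2n+2$ successive limits.

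Theorem 2 then characterizes the problems on which some natural dual of class $2\gamma+2$ has a weak or strong zero duality gap. When $C$ is bounded, the criteria for the Lagrange dual turn out to be necessary for every natural dual of class 2. Theorem 3 drops naturality, at the price of losing the explicit order.

The closest earlier result known to us is due to Saint Raymond (1976). He related weak\* sequential closures to the Borel class of the inverse of an injective linear operator. The iteration of these closures goes back to Banach (1932). Lemma 2 is a version of known results on the Borel class of sets of bounded rank (see Stern, 1978). Lemma 3 is the usual linearization of a metric tree (see Godard, 2010). Theorem 3 adapts the boundedness arguments used for such closures by Kechris and Louveau (1987). As far as we know, Theorem 1 is new even for scalar linear programs and $\gamma=0$.

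Section 2 collects the tools. Section 3 defines the duals and computes their values and classes. Section 4 contains the main theorems and shows that they are sharp. Section 5 deals with linear programming.

## 2. Preliminaries

Throughout, $Y$ is a separable real Banach space, $K\subsetneq Y$ is a closed convex cone, and $k_0\in\operatorname{int}K$. We write $y_1<_K y_2$ if $y_2-y_1\in\operatorname{int}K$, and $y_1\leqq_K y_2$ if $y_2-y_1\in K$. The dual cone of $K$ is $K^+$. For a cone $S\subset Z$, the set of bounded operators $T:Z\to Y$ with $T(S)\subset K$ is $\mathcal L_+(S,K)$.

The set $\Theta:=\{y^*\in K^+:\langle y^*,k_0\rangle=1\}$ is weak\* compact and metrizable. We use the function of Gerth and Weidner (1990),

$$\varphi(y):=\min\{\mu\in\mathbb R:y\leqq_K\mu k_0\}=\max_{y^*\in\Theta}\langle y^*,y\rangle .$$

It is sublinear, Lipschitz and monotone, and $\varphi(y+\mu k_0)=\varphi(y)+\mu$. Moreover, $\varphi(y)<0$ if and only if $y<_K0$.

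Weak infima and suprema are taken in the sense of Tanino (1992), with $\pm\infty k_0=\pm\infty_Y$. We only need the following description. Its second half follows from the first by a change of sign.

**Lemma 1** (Dang Hai Long and Tran Hong Mo, 2020, Lemma 2)**.** *For $E\subset Y$ put*

$$i_E(y):=\inf\{\mu:y+\mu k_0\in E+K\},\qquad s_E(y):=\sup\{\mu:y+\mu k_0\in E-K\}.$$

*For $y\in Y$ and $\mu\in[-\infty,+\infty]$, the point $y+\mu k_0$ belongs to $\operatorname{WInf}E$ if and only if $\mu=i_E(y)$. It belongs to $\operatorname{WSup}E$ if and only if $\mu=s_E(y)$.*

All ordinals below are countable. In a metrizable space, the sets of *additive class* $0$ are the open sets. The sets of *multiplicative class* $\xi$ are the complements of those of additive class $\xi$. For $\xi>0$, the sets of additive class $\xi$ are the countable unions of sets of multiplicative classes less than $\xi$. Thus the multiplicative classes $0,1,2$ consist of the closed, $G_\delta$ and $F_{\sigma\delta}$ sets.

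These classes increase with $\xi$ and are preserved by continuous preimages. For every $\xi$, the Cantor space $2^{\mathbb N}$ contains a set of additive class $\xi$ that is not of multiplicative class $\xi$ (Kechris, 1995, Theorem 22.4).

If $\gamma=\gamma'+n$, with $\gamma'$ zero or a limit and $n$ finite, then $2\gamma$ means $\gamma'+2n$. We also put

$$\theta_0:=\omega,\qquad\theta_{\gamma+1}:=\theta_\gamma+\omega,\qquad\theta_\gamma:=\sup_{\beta<\gamma}\theta_\beta\quad(\gamma\text{ a limit}).$$

A *tree* is a nonempty set of finite words over a countable alphabet that is closed under initial segments. For a word $s$, we write $|s|$ for its length, $s|k$ for its initial segment of length $k$, and $s^-$ for $s$ without its last letter. We write $s\preceq t$ if $t$ extends $s$.

In a tree without infinite branches, ranks are defined by $\operatorname{rk}s:=\sup\{\operatorname{rk}t+1:t^-=s\}$. The rank of the tree is that of its root, and every countable ordinal occurs. A node has rank at least $\rho+k$ if and only if some extension of it by $k$ letters has rank at least $\rho$.

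**Lemma 2.** *Let $B\subset2^{\mathbb N}$ be of additive class $2\gamma$. There are trees $\mathcal T_\sigma$, $\sigma\in2^{\mathbb N}$, over a common alphabet such that:*

(i) *the words of length $k$ in $\mathcal T_\sigma$ depend only on $\sigma|k$,*

(ii) *if $\sigma\notin B$, then $\mathcal T_\sigma$ has an infinite branch,*

(iii) *if $\sigma\in B$, then $\mathcal T_\sigma$ has no infinite branch and its rank is less than $\theta_\gamma$.*

*Proof.* If $B$ is open, let $\mathcal T_\sigma$ consist of the empty word and the words $0^k$ for which $\sigma|k$ has an extension outside $B$.

For the induction we use two operations on a sequence of trees $\mathcal T^0,\mathcal T^1,\dots$. Both preserve (i).

• Their *sum* consists of the empty word and the words $ns$ with $s\in\mathcal T^n$. It has an infinite branch if some $\mathcal T^n$ has one. Otherwise its rank is $\sup_n(\operatorname{rk}\mathcal T^n+1)$.

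• The nodes of length $k$ of their *product* are the tuples $(s_0,\dots,s_{k-1})$ with $s_m\in\mathcal T^m$ and $|s_m|=k-m$. The predecessor is obtained by deleting the last letter of each component. The product has an infinite branch if every $\mathcal T^m$ has one. If $\mathcal T^m$ has none, the product has rank at most $\operatorname{rk}\mathcal T^m+m$.

A set of additive class $2\gamma+2$ has the form $\bigcup_m\bigcap_nB_{mn}$, with $B_{mn}$ of additive class $2\gamma$. Take the product over $m$ of the sums over $n$ of the corresponding trees. Then (ii) holds. For $\sigma\in\bigcap_nB_{mn}$ the rank is at most $\theta_\gamma+m<\theta_{\gamma+1}$.

If $\gamma$ is a limit, then $B=\bigcup_mB_m$, where $B_m$ is of additive class $2\gamma_m$ and $\gamma_m<\gamma$. Take the product of the corresponding trees. □

Let $J$ be a disjoint union of finitely many trees, and let $(e_j)$ be the unit vectors of $\ell_1(J)$. Put

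$$p_j:=\sum_{i\preceq j}2^{-|i|}e_i,\qquad C_J:=\overline{\operatorname{conv}}\{p_j:j\in J\}.\tag{1}$$

The set $C_J$ is bounded, and $\|p_t-p_j\|\le2^{-|j|}$ whenever $j\preceq t$.

**Lemma 3.** *Let $(w_j)_{j\in J}$ be points of a Banach space with $\|w_j-w_{j^-}\|\le M2^{-|j|}$ for all $j$ other than the roots. Then some bounded operator on $\ell_1(J)$ maps each $p_j$ to $w_j$.*

*Proof.* Map $e_j$ to $w_j$ if $j$ is a root, and to $2^{|j|}(w_j-w_{j^-})$ otherwise. These images are bounded. □

## 3. Vector optimization problem and its sequential dual problems

From now on, a *problem* $P$ is an instance of (VP) with the following properties:

• $X$ and $Z$ are separable Banach spaces, and $S\subset Z$ is a closed convex cone.

• $C\subset X$ is closed and convex.

• $F:C\to Y$ is continuous and $K$-convex, and $G:C\to Z$ is continuous and $S$-convex.

• The feasible set $A:=\{x\in C:G(x)\in-S\}$ is nonempty.

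Its value is $\operatorname{val}(\mathrm{VP}):=\operatorname{WInf}F(A)$. We put

$$v(y):=i_{F(A)}(y)=\inf_{x\in A}\varphi(F(x)-y).$$

The violation of the constraint is the continuous convex function

$$d(x):=\operatorname{dist}(G(x),-S)=\max\{\langle\lambda,G(x)\rangle:\lambda\in S^+,\ \|\lambda\|\le1\}.\tag{2}$$

Replacing $G$ by $G-z$ gives a problem $P_z$ for each $z\in\Omega:=G(C)+S$. The *characterizing set* and its strict version are

$$\mathbb H:=\bigcup_{x\in C}(G(x)+S)\times(F(x)+K),\qquad\mathbb H^\circ:=\mathbb H+(\{0\}\times\operatorname{int}K).$$

So $(z,y)\in\mathbb H^\circ$ means that some feasible point $x$ of $P_z$ satisfies $F(x)<_Ky$.

**Definition 1.** (a) A *dual scheme* $\mathbb D$ assigns to each problem $P$ a set $\mathbb D(P)\subset Y$ such that $F(x)\not<_Ky$ for all $x\in A$ and $y\in\mathbb D(P)$. Its value at $P$ is $\operatorname{WSup}\mathbb D(P)$.

(b) A problem $P'$ *refines* $P$ if there are a continuous affine map $\pi:X'\to X$ and a constant $M$ such that

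$$\pi(x)\in C,\qquad F(\pi(x))\leqq_KF'(x),\qquad d(\pi(x))\le M\,d'(x),\qquad\forall x\in C'.\tag{3}$$

The scheme is *natural* if $\mathbb D(P)\subset\mathbb D(P')$ whenever $P'$ refines $P$.

(c) The scheme has *class* $\xi$ if, for all $P$ and $y$, the set $\{z\in\Omega:y\in\mathbb D(P_z)\}$ is of multiplicative class $\xi$ in $\Omega$.

Condition (a) is weak duality. Condition (b) says that a certified bound is kept when one substitutes variables, shrinks $C$, raises the objective, rescales the constraints or adds new ones. No form of multiplier is prescribed.

We now define the sequential duals. Let $\mathcal W_0$ be the set of pairs $(L,y)\in\mathcal L(X,Y)\times Y$ for which some $T\in\mathcal L_+(S,K)$ satisfies

$$F(x)+T(G(x))\not<_KL(x)+y,\qquad\forall x\in C.$$

The Lagrange dual $(\mathrm{VP}^*)$ is the scheme $\mathbb D_L(P):=\{y:(0,y)\in\mathcal W_0\}$ (Dang Hai Long and Tran Hong Mo, 2020, Remark 3).

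Let $\mathcal W_{\gamma+1}$ consist of the limits of sequences $(L_n,y_n)$ in $\mathcal W_\gamma$, the operators converging pointwise. At limit ordinals, take the union of the earlier sets. The *sequential dual problem of order* $\gamma$ is

$$(\mathrm{SD}_\gamma)\qquad\operatorname{WSup}\mathbb D_\gamma(P),$$

where

$$\mathbb D_\gamma(P):=\{y:\exists(L_n,y_n)\in\mathcal W_\gamma,\ \|L_n\|\to0,\ y_n\to y\}.$$

To compute its value, fix $y\in Y$ and put $f:=\varphi(F-y)$. Let $\mathcal P_0:=\{f+Nd:N=1,2,\dots\}$, these functions being $+\infty$ outside $C$. For $R>0$ define recursively

$$g_{\gamma,R}(x):=\sup_{h\in\mathcal P_\gamma}\ \inf_{u\in X}\big[h(u)+R\|x-u\|\big],\qquad\mathcal P_{\gamma+1}:=\{g_{\gamma,N}:N=1,2,\dots\},\tag{4}$$

again with unions at limit ordinals.

By induction, all these functions are convex and do not exceed $f$ on $A$. Hence $g_{\gamma,R}$ is either identically $-\infty$, or finite and $R$-Lipschitz. It is nondecreasing in $R$. Put

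$$v_\gamma(y):=\inf_{R>0}g_{\gamma,R}(0).$$

The same induction shows that $v_\gamma$ is nonincreasing for $\leqq_K$, and that

$$v_\gamma(y)\le v(y),\qquad v_\gamma(y+\mu k_0)=v_\gamma(y)-\mu.\tag{5}$$

Let $\mathcal A_\gamma$ be the set of continuous affine functions on $X$ that lie below some member of $\mathcal P_\gamma$. We regard it as a subset of $X^*\times\mathbb R$. The *slope* of an affine function is the norm of its linear part.

An affine function of slope at most $R$ lies below $h$ if and only if it lies below the infimum in (4). When finite, that infimum is convex and $R$-Lipschitz. Therefore

$$g_{\gamma,R}=\sup\{a\in\mathcal A_\gamma:a\text{ has slope at most }R\}.\tag{6}$$

**Lemma 4.** *The following assertions hold:*

(i) *The sets $\mathcal A_\gamma$ are convex and increase with $\gamma$. The set $\mathcal A_{\gamma+1}$ consists of the real-valued pointwise limits of sequences in $\mathcal A_\gamma$.*

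(ii) *If $x^*+t\in\mathcal A_\gamma$, then $(\langle x^*,\cdot\rangle k_0,\ y+tk_0)\in\mathcal W_\gamma$.*

(iii) *If $(L,y')\in\mathcal W_\gamma$, then $\langle y^*,L(\cdot)+y'-y\rangle\in\mathcal A_\gamma$ for some $y^*\in\Theta$.*

*Proof.* (i) By (6), $\mathcal A_\gamma\subset\mathcal A_{\gamma+1}$. Convexity follows because $\mathcal P_0$ and $\mathcal P_{\gamma+1}$ are increasing sequences of functions, and an increasing union of convex sets is convex.

A pointwise convergent sequence in $\mathcal A_\gamma$ has slopes bounded by some $N$, by the Banach–Steinhaus theorem. Its limit lies below $g_{\gamma,N}$, and so belongs to $\mathcal A_{\gamma+1}$.

Conversely, let $a=x^*+t\le g_{\gamma,N}$. Let $\mathcal A'$ be the set of members of $\mathcal A_\gamma$ of slope at most $N$. It is convex, and it is nonempty by (6). Suppose that $a$ is outside its weak\* closure. Then there is $(u,r)\in X\times\mathbb R$ with

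$$\langle x^*,u\rangle+rt>\sup_{(u^*,t')\in\mathcal A'}\big[\langle u^*,u\rangle+rt'\big].$$

Since $t'$ can be decreased freely, $r\ge0$. Since $t'\le g_{\gamma,N}(0)<+\infty$ on $\mathcal A'$, the inequality persists when $r$ is slightly increased. So we may assume $r>0$. Then $a(u/r)>g_{\gamma,N}(u/r)$, a contradiction.

Thus $a$ lies in the weak\* closure of $\mathcal A'$. As $X$ is separable and the slopes are bounded, $a$ is the limit of a sequence in $\mathcal A'$.

(ii) Let $a=x^*+t\le f+Nd$ on $C$. Apply the minimax theorem (Fan, 1953) on $C$ and the weak\* compact set $\{\lambda\in S^+:\|\lambda\|\le N\}$. By (2), there is $\lambda\in S^+$ with $a\le f+\langle\lambda,G\rangle$ on $C$. The operator $T:=\langle\lambda,\cdot\rangle k_0$ proves the case $\gamma=0$. The general case follows from (i) by induction.

(iii) Let $\gamma=0$, and let $T$ be as in the definition of $\mathcal W_0$. Separate $y'$ from the open convex set $(F+T\circ G-L)(C)+\operatorname{int}K$. This gives $y^*\in\Theta$ such that, on $C$,

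$$\langle y^*,L(\cdot)+y'-y\rangle\le\langle y^*,F-y\rangle+\langle y^*\circ T,G\rangle\le f+\|y^*\circ T\|\,d.$$

At a successor step, take a weak\* convergent subsequence of the functionals $y_n^*\in\Theta$ and use (i). The limit step is immediate. □

Write $v_\gamma(z,y)$ for the function $v_\gamma$ of the problem $P_z$. The *characterizing set of order* $\gamma$ is

$$\mathbb H_\gamma:=\{(z,y)\in\Omega\times Y:v_\gamma(z,y)<0\}.$$

**Proposition 1.** *For $y\in Y$, the following statements are equivalent:*

(i) $y\in\mathbb D_\gamma(P)$,

(ii) *the zero function is in the norm closure of $\mathcal A_\gamma$,*

(iii) $v_\gamma(y)\ge0$.

*Moreover, $\mathbb H_\gamma$ is convex and contains $\mathbb H^\circ$, one has $s_{\mathbb D_\gamma(P)}=v_\gamma$, and*

$$\operatorname{val}(\mathrm{SD}_\gamma)=\operatorname{WInf}\{y:(0,y)\in\mathbb H_\gamma\}.$$

*If $C$ is bounded, then $\operatorname{val}(\mathrm{SD}_0)=\operatorname{val}(\mathrm{VP}^*)$.*

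*Proof.* Lemma 4(ii) and (iii) give (i) ⟺ (ii). Formula (6) gives (ii) ⟺ (iii), since $\mathcal A_\gamma$ is stable under subtraction of positive constants. The inclusion and the two formulas now follow from (5), the monotonicity of $v_\gamma$, and Lemma 1.

The members of $\mathcal P_0$ for $P_z$ are jointly convex in $(x,z,y)$. Partial infima, suprema and decreasing limits preserve convexity, so $\mathbb H_\gamma$ is convex.

Finally, Lemma 4(ii) and (iii) show that

$$\mathbb D_L(P)=\{y:\varphi(F-y)+Nd\ge0\text{ on }C\text{ for some }N\}.\tag{7}$$

If $C$ is bounded, letting $R\to0$ in (4) gives $v_0(y)=\sup_N\inf_C(f+Nd)$. By (7) this equals $s_{\mathbb D_L(P)}(y)$. □

**Proposition 2.** *The set $\mathbb H_\gamma$ is of additive class $2\gamma+1$ in $\Omega\times Y$, and $\mathbb D_\gamma$ is a natural dual scheme of class $2\gamma+1$.*

*Proof.* Weak duality follows from (5).

Let $P'$ refine $P$. By (3), $a\in\mathcal A_0$ implies $a\circ\pi\in\mathcal A'_0$. By Lemma 4(i), the same holds at every order. Composition with $\pi$ is norm continuous, so Proposition 1 gives $\mathbb D_\gamma(P)\subset\mathbb D_\gamma(P')$.

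Now regard $g_{\gamma,R}(x)$ as a function of $(z,y)$. We claim that $\{g_{\gamma,R}(x)>t\}$ is of additive class $2\gamma$.

For $\gamma=0$, each infimum in (4) is an infimum of functions of $(z,y)$ with a common Lipschitz constant. So it is continuous or identically $-\infty$, and the set is open.

If $(u_i)$ is a dense sequence in $X$, then

$$\{g_{\gamma+1,R}(x)>t\}=\bigcup_{N,j\ge1}\ \bigcap_i\ \{g_{\gamma,N}(u_i)>t+1/j-R\|x-u_i\|\}.$$

This proves the successor step. At a limit ordinal, $g_{\gamma,R}=\sup_{\beta<\gamma}g_{\beta,R}$, and the claim follows.

It remains to note that $\mathbb H_\gamma=\bigcup_j\{g_{\gamma,1/j}(0)\le-1/j\}$. □

**Remark 1.** *By* (7)*, the Lagrange scheme is natural. Its sets of certified right-hand sides are $F_\sigma$, so it has class 2. The same is true of the nonlinear schemes obtained by replacing $Nd(x)$ in* (7) *with $N\sqrt{d(x)}$ or with $N(1+\|x\|)^Nd(x)$.*

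*More generally, a scheme has class 2 whenever its multipliers range over a $\sigma$-compact space and its constraints are jointly closed in $z$ and the multiplier. A dual Banach space with its weak\* topology is such a space.*

## 4. Zero duality gap and optimality of the sequential dual problems

We first show that if $(\mathrm{SD}_\gamma)$ does not certify $y$, then the problem contains trees of almost feasible points of high rank.

Fix $y$, and let $f=\varphi(F-y)$. An *$M$-copy* of a tree $\mathcal T$ is a family $(x_s)_{s\in\mathcal T}$ in $C$ such that

$$f(x_s)<0,\qquad d(x_s)\le M2^{-|s|},\qquad\|x_s-x_{s^-}\|\le M2^{-|s|}.\tag{8}$$

The last condition is omitted at the root, and the points need not be distinct.

**Lemma 5.** *If $v_\gamma(y)<0$, then every tree of rank less than $\theta_{\gamma+1}$ has an $M$-copy for some $M$.*

*Proof.* $(\alpha_1)$ *Gluing.* The *$k$-pieces* of a tree $\mathcal T$ are the trees $\{s:ts\in\mathcal T\}$, where $t\in\mathcal T$ and $|t|=k+1$, together with one extra one-point tree. If $\operatorname{rk}\mathcal T\le\theta_\beta+k$, all its $k$-pieces have rank less than $\theta_\beta$.

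Suppose that the $k$-pieces have $\eta$-copies whose roots lie in one ball of radius $r\ge\eta$. Assign the copy of the extra piece to every node of length at most $k$, and use the other copies for the remaining nodes. The jumps at length $k+1$ are at most $2r$. So this is a $2^{k+2}r$-copy of $\mathcal T$, with its root in the same ball.

$(\alpha_2)$ *An inductive claim.* Choose a continuous affine function $a_0\le f$ on $C$. Let $m$ bound both its slope and $|a_0(0)|$. We claim the following.

*For every $\beta$, every $\rho<\theta_\beta$ and all $\varepsilon,D>0$, there is $h\in\mathcal P_\beta$ with $h\ge a_0$ and with this property: if $\|x\|\le D$ and $h(x)<0$, then every tree of rank at most $\rho$ has an $\varepsilon$-copy whose root is within $\varepsilon$ of $x$.*

For $\beta=0$, the ordinal $\rho$ is finite and bounds the length of the nodes. Take $h=f+Nd$ with $m(1+D)/N\le\varepsilon2^{-\rho}$. If $\|x\|\le D$ and $h(x)<0$, then $x\in C$, $f(x)<0$ and $d(x)\le\varepsilon2^{-\rho}$. The constant family $x_s=x$ is the required copy.

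The limit step is immediate. For the step from $\beta$ to $\beta+1$, let $\rho\le\theta_\beta+k$ and put $\eta:=2^{-k-3}\varepsilon$. Choose an integer $N>m$ with $m(1+D)\le(N-m)\eta$, and take $h:=g_{\beta,N}$. By (6), $h\ge a_0$.

Let $\|x\|\le D$ and $h(x)<0$, and consider a $k$-piece of a tree of rank at most $\rho$. Let $h'\in\mathcal P_\beta$ be given by the claim for the rank of this piece and the numbers $\eta$ and $D+\eta$. By (4), there is $u$ with

$$h'(u)+N\|x-u\|<0.$$

Since $h'(u)\ge a_0(u)\ge-m(1+D)-m\|x-u\|$, we get $\|x-u\|\le\eta$. Also $h'(u)<0$. So the piece has an $\eta$-copy with root within $2\eta$ of $x$. Step $(\alpha_1)$ with $r=2\eta$ proves the claim.

$(\alpha_3)$ *Conclusion.* Fix $\bar x\in A$. Since $v_\gamma(y)<0$ and $g_{\gamma,R}(\bar x)\le g_{\gamma,R}(0)+R\|\bar x\|$, we have $g_{\gamma,R}(\bar x)<0$ for some $R>0$. Choose $D_0>|f(\bar x)|/R$ and put $D:=\|\bar x\|+D_0$.

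Let $h\in\mathcal P_\gamma$ with $h\ge a_0$. There is $u$ with $h(u)<-R\|u-\bar x\|$. If $\|u-\bar x\|>D_0$, take the point of $[\bar x,u]$ at distance $D_0$ from $\bar x$. By convexity, the value of $h$ there is at most $|f(\bar x)|-RD_0<0$. In either case, $h$ is negative at a point of norm at most $D$.

By $(\alpha_2)$, every tree of rank less than $\theta_\gamma$ therefore has a $1$-copy whose root has norm at most $D+1$. A tree of rank less than $\theta_{\gamma+1}$ has rank at most $\theta_\gamma+k$ for some $k$. Apply $(\alpha_1)$ to its $k$-pieces. □

**Theorem 1.** *Let $\mathbb D$ be a natural dual scheme of class $2\gamma+2$. Then*

$$\mathbb D(P)\subset\mathbb D_\gamma(P)\qquad\text{for every problem }P.$$

*Consequently, $\mathbb D_\gamma$ is the greatest natural dual scheme of class $2\gamma+1$, and also the greatest one of class $2\gamma+2$.*

*Proof.* Suppose that $y\in\mathbb D(P)\setminus\mathbb D_\gamma(P)$. By Proposition 1 and (5), there is $\delta>0$ such that $y_0:=y-\delta k_0$ satisfies $v_\gamma(y_0)<0$. Fix $\bar x\in A$.

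Choose $B\subset2^{\mathbb N}$ of additive class $2\gamma+2$ and not of multiplicative class $2\gamma+2$. Let $(\mathcal T_\sigma)$ be given by Lemma 2 at order $\gamma+1$. We construct problems $P^\sigma$, differing only in the right-hand side, for which $y\in\mathbb D(P^\sigma)$ exactly when $\sigma\in B$.

$(\beta_1)$ *The problems $P^\sigma$.* Let $J$ be the disjoint union of the two trees

$$J_1:=\{(\sigma|k,\,s):\sigma\in2^{\mathbb N},\ s\in\mathcal T_\sigma,\ |s|=k\},\qquad J_2:=\{\text{finite binary words}\}.$$

Each $j\in J$ carries a binary word $\tau(j)$, namely its first component if $j\in J_1$, and $j$ itself if $j\in J_2$. Put $X':=\ell_1(J)$ and $Z':=\ell_1(J_2)$. For a finite or infinite binary word $\tau$, define

$$q_\tau:=\sum_{\tau'\preceq\tau,\ \tau'\text{ finite}}2^{-|\tau'|}e_{\tau'}\in Z'.$$

By Lemma 3, there are bounded operators $G':X'\to Z'$ and $F':X'\to Y$ with

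$$G'(p_j)=q_{\tau(j)},\qquad F'(p_j)=\begin{cases}y_0,&j\in J_1,\\F(\bar x),&j\in J_2.\end{cases}$$

Consider, with $S':=\{0\}$,

$$(P^\sigma)\qquad\operatorname{WInf}\{F'(x):x\in C_J,\ G'(x)-q_\sigma=0\}.$$

The limit of the points $p_j$ along the branch $\sigma$ of $J_2$ is feasible. So each $P^\sigma$ is a problem in our sense. These problems are perturbations of any one of them, and $\sigma\mapsto q_\sigma$ is norm continuous. Hence

$$B':=\{\sigma:y\in\mathbb D(P^\sigma)\}$$

is of multiplicative class $2\gamma+2$.

$(\beta_2)$ *If $\sigma\notin B$, then $\sigma\notin B'$.* An infinite branch of $\mathcal T_\sigma$ gives an infinite branch of $J_1$. The limit of the points $p_j$ along it is feasible for $P^\sigma$ and has objective value $y_0<_Ky$. By weak duality, $y\notin\mathbb D(P^\sigma)$.

$(\beta_3)$ *If $\sigma\in B$, then $P^\sigma$ refines $P$.* The rank of $\mathcal T_\sigma$ is less than $\theta_{\gamma+1}$. Lemma 5, applied at $y_0$, gives an $M$-copy $(x_s)$ of $\mathcal T_\sigma$ in $C$.

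For $j\in J$, let $k(j)$ be the length of the longest common initial segment of $\tau(j)$ and $\sigma$. If $j=(\tau,s)\in J_1$, then $s|k(j)\in\mathcal T_\sigma$ by Lemma 2(i). So we may define

$$w_j:=x_{s|k(j)}\quad(j=(\tau,s)\in J_1),\qquad w_j:=\bar x\quad(j\in J_2).$$

If $j\in J_1$ is not the root and $k(j)=|j|$, then $\|w_j-w_{j^-}\|\le M2^{-|j|}$ by (8). At every other node that is not a root, $w_j=w_{j^-}$. Lemma 3 gives a bounded operator $\pi:X'\to X$ with $\pi(p_j)=w_j$. Since $C$ is closed and convex, $\pi(C_J)\subset C$.

Define a functional of norm one on $Z'$ by $\ell_\sigma(z):=-\sum_{n\ge0}z_{\sigma|n}$. Then

$$\ell_\sigma(G'(p_j)-q_\sigma)=\sum_{n>k(j)}2^{-n}=2^{-k(j)}.$$

By (8), the inequalities

$$F(\pi(x))\leqq_KF'(x),\qquad d(\pi(x))\le M\,\ell_\sigma(G'(x)-q_\sigma)\tag{9}$$

hold at every point $x=p_j$. Their left sides are continuous and convex, for $\leqq_K$ and $\le$ respectively. Their right sides are continuous and affine. Hence (9) holds on $C_J$. As $\|\ell_\sigma\|=1$, this gives (3).

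$(\beta_4)$ By naturality, $y\in\mathbb D(P^\sigma)$ for all $\sigma\in B$. Together with $(\beta_2)$, this shows that $B=B'$, contrary to the choice of $B$. The last assertion of the theorem follows from Proposition 2. □

**Remark 2.** *If the cone $S$ of $P$ has an interior point, a weaker form of naturality suffices. It need only hold for refinements with $G\circ\pi\leqq_ST\circ G'$, where $T:Z'\to Z$ is a positive operator and $G'$ is the constraint mapping of the refining problem. Indeed, let $s_0$ be the centre of a closed unit ball contained in $S$. Then $G(x)\leqq_Sd(x)s_0$, and* (9) *gives such a refinement with $T=M\ell_\sigma(\cdot)s_0$.*

**Definition 2.** Following Dang Hai Long and Tran Hong Mo (2020), we say that $\mathbb D$ has a *weak zero duality gap* at $P$ if $\operatorname{val}(\mathrm{VP})\cap\operatorname{WSup}\mathbb D(P)\ne\emptyset$. It has a *strong zero duality gap* at $P$ if these two sets are equal.

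**Theorem 2.** *For a problem $P$ and an ordinal $\gamma$, the following statements are equivalent:*

(i) *some natural dual scheme of class $2\gamma+2$ has a weak (respectively, strong) zero duality gap at $P$,*

(ii) *$(\mathrm{SD}_\gamma)$ has a weak (respectively, strong) zero duality gap at $P$,*

(iii) *for some (respectively, every) $y\in Y$,*

$$\mathbb H^\circ\cap[\{0\}\times(y+\mathbb Rk_0)]=\mathbb H_\gamma\cap[\{0\}\times(y+\mathbb Rk_0)].$$

*If $C$ is bounded and $\gamma=0$, they hold if and only if the Lagrange dual has a weak (respectively, strong) zero duality gap.*

*Proof.* Weak duality gives $s_{\mathbb D(P)}\le v$ for every scheme. By Lemma 1, the scheme has a weak (strong) zero gap if and only if $s_{\mathbb D(P)}(y)=v(y)$ for some (every) $y$.

[(i)⟹(ii)] Theorem 1 and Proposition 1 give $s_{\mathbb D(P)}\le v_\gamma\le v$.

[(ii)⟹(i)] This follows from Proposition 2.

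[(ii)⟺(iii)] The two sets in (iii) consist of the points $(0,y+\mu k_0)$ with $\mu>v(y)$ and with $\mu>v_\gamma(y)$, respectively.

The last assertion follows from Proposition 1. □

The next result applies to any analytic family of valid bounds, natural or not. It gives no estimate of the order.

**Theorem 3.** *Let $P$ be a problem, and let $\mathcal B\subset\Omega\times Y$ be an analytic set disjoint from $\mathbb H^\circ$. Then there is $\gamma$ such that $y\in\mathbb D_\gamma(P_z)$ for all $(z,y)\in\mathcal B$. In particular:*

(i) *some $(\mathrm{SD}_\gamma)$ has a strong zero duality gap at $P$,*

(ii) *one order $\gamma$ gives a strong zero duality gap at all $P_z$, $z\in\Omega$, if and only if $\mathbb H^\circ$ is a relatively Borel subset of $\Omega\times Y$.*

*Proof.* Let $C_0$ be a countable dense subset of $C$. For $(z,y)$ and an integer $M\ge1$, let $\mathcal S(z,y,M)$ be the tree of words $(c_0,\dots,c_k)$ over $C_0$ that satisfy, for all relevant $i$,

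$$\varphi(F(c_i)-y)<-1/M,\qquad\operatorname{dist}(G(c_i)-z,-S)<M2^{-i},\qquad\|c_i-c_{i-1}\|<M2^{-i}.$$

This tree depends on $(z,y,M)$ in a Borel way. An infinite branch converges to a feasible point $x$ of $P_z$ with $F(x)<_Ky$. So the trees with $(z,y)\in\mathcal B$ form an analytic set of trees without infinite branches. By the boundedness theorem (Kechris, 1995, Theorem 31.2), their ranks are all less than some $\theta_\gamma$.

Suppose that $(z,y)\in\mathcal B$ and $v_\gamma(z,y)<0$. Apply Lemma 5 to $P_z$ at $y-\delta k_0$, with $\delta>0$ small, to get a copy $(x_s)$ of a tree of rank $\theta_\gamma$. By continuity, we can replace each $x_s$ by a nearby $c_s\in C_0$ so that, for one large $M$, all the words $(c_{s|0},\dots,c_s)$ lie in $\mathcal S(z,y,M)$. This tree then has rank at least $\theta_\gamma$, a contradiction.

For (i), take the closed set $\mathcal B=(\{0\}\times Y)\setminus\mathbb H^\circ$.

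For (ii), a strong zero gap at all $P_z$ means that $\mathbb H^\circ=\mathbb H_\gamma$, and $\mathbb H_\gamma$ is relatively Borel by Proposition 2. Conversely, $\Omega$ is analytic, being a continuous image of $C\times S$. If $\mathbb H^\circ$ is relatively Borel, we may therefore take $\mathcal B=(\Omega\times Y)\setminus\mathbb H^\circ$. □

**Remark 3.** *If $X$ is reflexive, Mazur's theorem shows that all the sets $\mathcal A_\gamma$ have the same norm closure. By Theorem 3(i), $(\mathrm{SD}_0)$ then has a strong zero duality gap, in agreement with the classical results. Theorems 1 and 2 thus give new information only on nonreflexive spaces.*

We now show that every step of the hierarchy is needed.

**Proposition 3.** *Let $\bar y,y_1,\dots,y_r\in Y$, and let $\gamma_1,\dots,\gamma_r$ be ordinals. Put*

$$E_\gamma:=\operatorname{conv}\big(\{\bar y\}\cup\{y_i:\gamma_i\ge\gamma\}\big).$$

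*There is a problem on $\ell_1$, with bounded $C$, linear objective and one linear inequality constraint, such that $\operatorname{val}(\mathrm{VP})=\operatorname{WInf}\{\bar y\}$ and $\operatorname{val}(\mathrm{SD}_\gamma)=\operatorname{WInf}E_\gamma$ for every $\gamma$.*

*Proof.* Let $J$ be the disjoint union of trees $\mathcal T_i$ of rank $\theta_{\gamma_i}$ and a one-point tree $\{*\}$. Take $C:=C_J$, $Z:=\mathbb R$ and $S:=\mathbb R_+$. Using Lemma 3, define $F$ and $G$ by

$$F(p_j)=y_i,\quad G(p_j)=2^{-|j|}\quad(j\in\mathcal T_i),\qquad F(p_*)=\bar y,\quad G(p_*)=0.$$

Then $p_*$ is feasible and $d=G$ on $C$. We prove that

$$\mathbb D_\gamma(P)=Y\setminus(E_\gamma+\operatorname{int}K).\tag{10}$$

[⊂] The complement of $\mathbb D_\gamma(P)$ is convex by Proposition 1, and it contains $\bar y+\operatorname{int}K$. So it suffices to exclude each $y$ with $y_i<_Ky$ and $\gamma_i\ge\gamma$. For such $y$, the number $f(p_j)$ equals a constant $-\delta<0$ on $\mathcal T_i$.

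We claim that for $a\in\mathcal A_\beta$ and $\varepsilon>0$ there is $\rho<\theta_\beta$ such that every node of $\mathcal T_i$ of rank at least $\rho$ has an extension $t$ with $a(p_t)\le-\delta+\varepsilon$.

If $a\le f+Nd$, take a finite $\rho$ with $N2^{-\rho}\le\varepsilon$. The limit step is immediate.

For the successor step, let $a=\lim a_n$, where the $a_n\in\mathcal A_\beta$ have slopes at most $N$. Choose $k$ with $N2^{-k}\le\varepsilon/2$, and put $\rho:=\theta_\beta+k$. A node of rank at least $\rho$ has an extension $t$ with $|t|\ge k$ and $\operatorname{rk}t\ge\theta_\beta$. For each $n$, some $t_n\succeq t$ satisfies $a_n(p_{t_n})\le-\delta+\varepsilon/2$. Hence $a_n(p_t)\le-\delta+\varepsilon$, and we let $n\to\infty$.

Applied to the root, the claim gives $\inf_Ca\le-\delta$ for all $a\in\mathcal A_\gamma$. Since $C$ is bounded, Proposition 1 shows that $y\notin\mathbb D_\gamma(P)$.

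[⊃] Let $\mathcal Q_0$ be the cone of continuous linear functionals that lie below a multiple of $d$ on $C$. Form convex cones $\mathcal Q_\beta$ from it by taking pointwise limits of sequences, and unions at limit ordinals. By Lemma 4(i), $\mathcal A_0+\mathcal Q_\beta\subset\mathcal A_\beta$.

Let $\chi_j(x):=2^{|j|}x_j$. Then $\chi_j(p_t)$ is $1$ if $t\succeq j$ and $0$ otherwise. We claim that $\chi_j\in\mathcal Q_\beta$ whenever $j\ne*$ and $\operatorname{rk}j<\theta_\beta$.

For $\beta=0$ this holds because the extensions of $j$ have bounded length. The limit step is immediate. If $\operatorname{rk}j<\theta_{\beta+1}$, choose $n>|j|$ such that all extensions $t$ of $j$ of length $n$ have rank less than $\theta_\beta$. The series $\sum_t\chi_t$ converges pointwise, so its sum lies in $\mathcal Q_{\beta+1}$. Moreover, $\chi_j-\sum_t\chi_t\le2^nd$ on $C$. The claim follows.

Now let $y\notin E_\gamma+\operatorname{int}K$. By separation, some $y^*\in\Theta$ satisfies $\langle y^*,u-y\rangle\ge0$ for all $u\in E_\gamma$. Let $\chi\in\mathcal Q_\gamma$ be the sum of the $\chi_j$ over the roots of the trees with $\gamma_i<\gamma$. For large $c$,

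$$-c\chi\le\langle y^*,F-y\rangle\le f\quad\text{on }C,$$

the first inequality being checked at the points $p_j$. Thus $0=-c\chi+c\chi\in\mathcal A_\gamma$, and $y\in\mathbb D_\gamma(P)$.

This proves (10), and hence the formula for $\operatorname{val}(\mathrm{SD}_\gamma)$. For large $\gamma$ it gives $\varphi(\bar y-y)=v_\gamma(y)\le v(y)\le\varphi(\bar y-y)$, which determines $\operatorname{val}(\mathrm{VP})$. □

**Example 1.** Take $r=1$, $y_1<_K\bar y$ and $\gamma_1=\gamma$. By Theorem 2, no natural scheme of class $2\gamma+2$ has even a weak zero gap at this problem. The natural scheme $\mathbb D_{\gamma+1}$, of class $2\gamma+3$, has a strong zero gap. So the class in Theorems 1 and 2 cannot be raised.

Naturality cannot be omitted either. Modify $\mathbb D_0$ at this single problem by certifying all valid bounds. Each set in Definition 1(c) gains at most one point. The new scheme therefore has class 1, and it is not dominated by $\mathbb D_\gamma$.

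**Example 2.** Take $K=\mathbb R^2_+$, $y_1=(0,0)$, $y_2=(0,1)$, $\bar y=(1,1)$ and $\gamma_1\le\gamma_2$. The least class of a natural scheme with a weak zero gap is $2\gamma_1+3$. For a strong zero gap it is $2\gamma_2+3$. The two classes can thus be arbitrarily far apart.

## 5. A special case: Linear programming

Let $Y=\mathbb R$, $K=\mathbb R_+$ and $k_0=1$, so that $\sup(\mathrm{SD}_\gamma)=v_\gamma(0)$. A function with values in $[-\infty,+\infty]$ is of *Baire class* $k$ if it is obtained from continuous functions by $k$ successive pointwise limits of sequences. On a separable metrizable space, this holds exactly when preimages of open sets are of additive class $k$ (Kechris, 1995, Section 24).

**Corollary 1.** *Let $n\ge0$ be an integer. Consider the rules $V$ that assign an extended real number to each scalar problem $P$ and satisfy:*

(i) *$V(P)$ does not exceed the optimal value of $P$,*

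(ii) *$V(P)\le V(P')$ whenever $P'$ refines $P$,*

(iii) *$z\mapsto V(P_z)$ is of Baire class $2n+2$ on $\Omega$.*

*Then $\sup(\mathrm{SD}_n)$ is the greatest such rule.*

*Proof.* For such a rule, $\mathbb D(P):=\{t\in\mathbb R:t\le V(P)\}$ is a natural scheme of class $2n+2$. By Theorem 1, $V(P)\le\sup(\mathrm{SD}_n)$.

By Proposition 2, $\sup(\mathrm{SD}_n)$ satisfies (i) and (ii), and the sets $\{z:v_n(z,0)\ge t\}$ are of multiplicative class $2n+1$. So its strict sublevel and superlevel sets are of additive class $2n+2$, which gives (iii). □

Now consider a feasible linear program in separable Banach spaces,

$$(\mathrm{LP})\qquad\inf\langle c,x\rangle\quad\text{s.t.}\quad x\in X,\ U(x)-b\in-S,$$

where $c\in X^*$, $U\in\mathcal L(X,Z)$ and $b\in Z$. Here

$$\mathcal W_0=\{(c+\lambda U,\,t):\lambda\in S^+,\ t\le-\langle\lambda,b\rangle\}.$$

The dual of order zero is

$$(\mathrm{SD}_0)\qquad\sup\Big[-\limsup_{n\to\infty}\langle\lambda_n,b\rangle\Big]\quad\text{s.t.}\quad(\lambda_n)\subset S^+,\ \|\lambda_nU+c\|\to0.$$

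This is an asymptotic dual of Duffin's type. It is the sequential dual of Dang Hai Long and Tran Hong Mo (2020), with their equations $\lambda_nU=-c$ required only in the limit. By Corollary 1, no natural bound obtained with two limits improves on it for any such program.

The dual $(\mathrm{SD}_1)$ uses double sequences $(\lambda_{mn})\subset S^+$. For each $m$, the functionals $\lambda_{mn}U+c$ converge weak\* to some $x_m^*$, and $\|x_m^*\|\to0$. No natural bound obtained with four limits improves on it.

**Example 3.** Let $X=c_0\times\mathbb R$, $Z=\ell_2$ and $S=\ell_2^+$, and consider

$$\inf t\quad\text{s.t.}\quad2^{-n}(1-t-x_n)\le0,\quad n=1,2,\dots$$

Since $x_n\to0$, the optimal value is $1$. Put $\mu_n:=2^{-n}\lambda_n$, where $\lambda_n$ now denotes the $n$-th coordinate of a multiplier. The Lagrangian has linear part $(-\mu,\,1-\sum_n\mu_n)\in\ell_1\times\mathbb R$ and constant term $\sum_n\mu_n$.

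These linear parts are bounded away from zero in norm, so $\sup(\mathrm{SD}_0)=-\infty$. By Theorem 1, no natural dual scheme of class 2 certifies any finite lower bound for this program. On the other hand, for $\mu=e_n$ the linear parts tend to zero weak\* and the constant terms equal $1$. Hence $\sup(\mathrm{SD}_1)=1=\inf(\mathrm{LP})$.
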